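# List-Decodable Structure Learning of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of an Ising model on $d$ variables can be recovered in polynomial time from $O(\log d)$ samples, provided that nearly all samples are genuine. We study the list-decodable setting, where only a fraction $\alpha\le\frac12$ are genuine and the rest are adversarial. We give the first polynomial-time algorithm whose number of wrong edges does not grow with $d$. For any fixed integer $t\ge1$ and fixed bounds on the interaction strengths, it uses $O(\alpha^{-3}\log d)$ samples, runs in time $(d/\alpha)^{O(t)}$, and returns at most $2/\alpha$ graphs, one of which is wrong on $O(\alpha^{-1/t})$ edges. No high-temperature condition is needed. An error of order $\log(1/\alpha)$ is unavoidable, and a statistical query lower bound indicates that the exponent $\Theta(t)$ is necessary. As an application, we exactly recover all graphs in a mixture of $k$ Ising models in time $\mathrm{poly}(d,k)$ once they differ pairwise in order $k^{1/t}$ edges.

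## 1 Introduction

Learning which variables interact is a basic problem in unsupervised learning. Its standard formulation concerns the Ising model
$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^d,$$
where $J$ is symmetric with zero diagonal. The task is to find the graph $G=\{ij:J_{ij}\ne0\}$. For $0<\kappa\le1\le\lambda$, we call $P$ a *$(\lambda,\kappa)$-model* if $|h_i|+\sum_j|J_{ij}|\le\lambda$ for all $i$ and $|J_{ij}|\ge\kappa$ on every edge. For fixed $\lambda$ and $\kappa$, the graph can be found in polynomial time from $O(\log d)$ samples. This holds even at low temperature, where distant variables are strongly correlated [Bre15, VMLC16, KM17].

Much less is known for contaminated data. Existing robust algorithms need the outliers to be a small minority [LSS+19, PSBR20, DKSS21]. That assumption already fails when the data pool several populations, each with its own graph.

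We consider the opposite regime. A multiset $T\subset\{\pm1\}^d$ of $n$ points is *$\alpha$-pure* for $P$ if $\lceil\alpha n\rceil$ of them, the inliers, are independent draws from $P$. The others are chosen by an adversary who sees the inliers. Since $T$ may contain about $1/\alpha$ equally valid samples, the learner returns a short list [CSV17]. We measure error by $\mathrm{dist}(H,G)$, the number of pairs that are edges in exactly one of $H$ and $G$.

The direct approach is to run a noiseless algorithm on random subsets of size $O(\log d)$, in the hope that one is clean. Its running time and list size are both $d^{O(\log(1/\alpha))}$. This leaves the following question, which to our knowledge has been open.

> When most samples are adversarial, can a polynomial-time algorithm use $O(\log d)$ samples to find $O(1/\alpha)$ graphs, one of which has error independent of $d$?

We show that it can, at every temperature. Throughout, $\Lambda=(e^\lambda/\kappa)^C$ for a sufficiently large absolute constant $C$.

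**Theorem 1 (Main result).** *Let $\alpha,\tau\in(0,\frac12]$ and let $t\ge1$ be an integer. Let $T$ be $\alpha$-pure for a $(\lambda,\kappa)$-model with graph $G$, and let $n=|T|\ge\Lambda^t\alpha^{-3}\log(d/\tau)$. Given $T,\alpha,t,\lambda,\kappa$, Algorithm 1 runs in time $(dn)^{O(t)}$ and returns at most $2/\alpha$ graphs. With probability at least $1-\tau$, one of them, $H$, satisfies*
$$\mathrm{dist}(H,G)\le\Lambda\,t\,\alpha^{-1/t}.$$

**Remark 2.** The constant in the exponent $O(t)$ is absolute. It does not depend on $\alpha$, the temperature or the degree of $G$. The error is a total over the whole graph, which may have $\Omega(d)$ edges.

Two lower bounds explain the form of the error.

**Theorem 3 (Lower bounds).** *Let $m_0\ge1$ and $d\ge12m_0$. Consider algorithms that output at most $d^2/(48m_0^2)$ graphs and, for every $(\lambda,\kappa)$-model and every adversary, achieve error less than $m_0$ with probability at least $2/3$.*

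1. *If $m_0=\lfloor\kappa^{-1}\ln\frac1{2\alpha}\rfloor$, no such algorithm exists for any $n\ge8/\alpha$.*
2. *Let $m_0+1$ be the largest power of two not exceeding $(2\alpha)^{-1/t}$, and suppose $m_0\ge2t+1$. If such an algorithm accesses $\alpha P+(1-\alpha)Q$, with $Q$ adversarial, only by statistical queries of tolerance $\nu$, then it makes at least $\frac{\nu^2}{8}\big(\frac{d}{6m_0}\big)^{4t+4}$ queries.*

**Remark 4.** Fix $\lambda$ and $\kappa$. With $t=\lceil\ln(1/\alpha)\rceil$, Theorem 1 attains the optimal error $\Theta(\log(1/\alpha))$ in quasi-polynomial time. For fixed $c\in(0,1)$, it attains error $O(\alpha^{-c})$ with exponent $O(1/c)$, and statistical query algorithms need exponent $\Omega(1/c)$. Our algorithm reads the samples directly, so part 2 is evidence for the optimality of this tradeoff and not a proof of it for all algorithms.

When the data come from a mixture of sufficiently different models, the error disappears.

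**Theorem 5 (Mixtures).** *Let $n\ge\Lambda^t\alpha^{-3}\log\frac d{\alpha\tau}$. Suppose $T$ consists of i.i.d. samples from each of $k$ $(\lambda,\kappa)$-models, each sample of size at least $\alpha n$, and at most $\alpha n/\Lambda$ arbitrary points. Suppose the graphs $G_1,\dots,G_k$ have pairwise distance greater than $\Lambda t\alpha^{-1/t}$. Then an algorithm running in time $(dn)^{O(t)}$ outputs exactly $\{G_1,\dots,G_k\}$ with probability at least $1-\tau$.*

The method also covers larger alphabets and interactions of any order.

**Theorem 6 (Markov random fields).** *Let $P$ be a Markov random field over an alphabet of size $q$, on a graph of maximum degree at most $\Delta$. Suppose all conditional probabilities of one variable given the rest are at least $p_0>0$. Suppose also that, for every $i$ and every neighbor $j$ of $i$, changing $x_j$ alone can change some conditional probability of $x_i$ by at least $\kappa$. Then the guarantees of Theorem 1 are achievable with $\Lambda$ depending only on $(q,\Delta,p_0,\kappa)$, in time $(dn)^{O_{q,\Delta}(t)}$.*

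### 1.1 Overview of Our Techniques

A natural plan is to list-decode the mean of the statistics $x_ix_j$. At low temperature, however, a sum of $s$ of them can have variance of order $s^2$, so the moment bounds needed for mean estimation fail. We work instead with the *scores* $(x_i-\mathbb E[x_i\mid x_{-i}])\,x_l$. Their sums concentrate at every temperature. They depend on the unknown model, so we search for the model and the inliers together in a sum-of-squares relaxation.

**Certifying wrong edges by sparse sums of scores.** Suppose two models have graphs at distance $D$. We construct a sparse combination of the scores of each model such that the two combinations add up to at least $D$ at *every* point $x$. Under its own model, each combination is typically of size $O(\sqrt D)$. Hence few points can be typical for both. This argument has a sum-of-squares proof of degree $O(t)$. It needs only entrywise bounds on moments of order $2t$, which $O(\log d)$ samples provide.

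**Covering and halving.** With so few samples, a very distant model may still claim a small share of the inliers, and its distance then dominates any average used for rounding. We therefore confine the relaxation to a ball around a candidate graph and ask each round only to halve the radius. A greedy covering step keeps the list from growing between rounds.

### 1.2 Related Works

**Learning graphical models.** Bresler, Mossel and Sly [BMS13] learn bounded-degree Markov random fields under non-degeneracy conditions similar to those in Theorem 6. For Ising models, [Bre15, VMLC16, KM17] remove the degree from the exponent of $d$. Our scores are the gradients of Besag's pseudo-likelihood [Bes75]. Lemma 11 uses the unpredictability of a single variable to turn parameter error into prediction error, as in [KM17]. Obtaining concentration at low temperature by conditioning on part of the variables is also a known idea; see [DDDK21].

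**Corruptions and mixtures.** Structure learning with a small fraction of adversarial samples is studied in [LSS+19], and estimation under Huber contamination in [PSBR20]. The efficient algorithm of [DKSS21] has dimension-free error in total variation, for a small outlier fraction and under Dobrushin's high-temperature condition. None of these handles $\alpha\le\frac12$. The closest result to Theorem 5 is that of [AHHK12]. It assumes rank conditions, an alphabet larger than $k$, and a variable that is isolated in every component. Theorem 5 assumes a separation between the graphs instead, analogous to the separation for Gaussian mixtures in [HL18, KSS18, DKS18].

**List-decodable and sparse estimation.** Relaxations with inlier indicators, rounded by conditioning on samples, were introduced for list decoding by [KKK19, RY20]. Repeatedly shrinking a ball around each candidate goes back to [CSV17]. We take from robust sparse mean estimation [BDLS17, DKK+22a] the technique of testing only low-degree polynomials in few coordinates, so that the sample size is polylogarithmic in $d$. It was brought to the list-decodable setting by [ZS22, DKK+22b]. Those two works require Gaussian inliers or bounded central moments.

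### 1.3 Roadmap

Section 2 sets up the relaxation. Section 3 gives the algorithm and states the lemmas behind it, and Section 4 lists open questions. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We assume $d\ge2$ and set $x_0=1$. Indices $i,j$ range over $[d]$, and $l$ ranges over $\{0,\dots,d\}$. Repeated points of $T$ are treated as distinct elements.

**Parameters.** Every $(\lambda,\kappa)$-model has maximum degree at most $\Delta=\lfloor\lambda/\kappa\rfloor$. Set
$$\chi=\Delta+1,\quad\rho=1-\tanh\lambda,\quad B=\frac{32\lambda}{\kappa^2\rho^3},\quad\zeta=\frac1{100B},\quad K=\frac{16\chi B}{\zeta},$$
$$\eta=\frac{\alpha}{2K^{2t}},\qquad\gamma=\frac{\eta}{2t4^t\chi},\qquad m=\big\lceil44\,t\Delta K^2\alpha^{-1/t}\big\rceil.$$
Here $\eta$ is a tolerance for moments, $\gamma$ is a grid width, and $m$ is the final radius. Since $\rho\ge e^{-2\lambda}$, we have $K\le(e^\lambda/\kappa)^{O(1)}$. In particular, $12m\le\Lambda t\alpha^{-1/t}$ and $1/\Lambda\le\zeta$.

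### 2.1 Sum-of-Squares Proofs

Our variables have finite domains. A function has *degree* at most $r$ if it is a linear combination of functions of at most $r$ variables each. Constraints have the form $p\ge0$. An equality, or a bound $|p|\le a$, counts as two constraints.

A *degree-$r$ proof* of $f\succeq0$ writes $f$ as a sum of terms $h^2p_1\cdots p_s$, where the $p_u$ are constraints, $s\ge0$, and $2\deg h+\sum_u\deg p_u\le r$. We write $f\preceq F$ for $F-f\succeq0$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $r$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ whenever $f\succeq0$ has a degree-$r$ proof. Evaluation at a satisfying assignment is an example.

**Fact 7.** *Proofs can be added, and they can be multiplied at the cost of adding their degrees. Moreover:*

* *(a) A nonnegative function of $s$ variables has a proof of degree $2s$. If $p=0$ is a constraint, then $hp\succeq0$ has a proof of degree $2\deg h+\deg p$.*
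* *(b) If $\pm f\preceq F$ and $\pm f'\preceq F'$, then $\pm ff'\preceq FF'$, and the degrees add.*
* *(c) $2tA^{2t-1}Y\preceq(2t-1)A^{2t}+Y^{2t}$, in degree $2t\max(\deg A,\deg Y)$.*

Every term in our derivations is a product of $O(t)$ relations of constant degree and $O(1)$ relations of degree $O(t)$. We fix $r$ to be a sufficiently large even multiple of $t$, so that $r=O(t)$ and all of them apply.

### 2.2 The Relaxation and Good Sets

Let $\Gamma=\gamma\mathbb Z\cap[-\lambda,\lambda]$. The variables are:

* inlier indicators $w_x\in\{0,1\}$ for $x\in T$;
* weights $\theta_{ij}=\theta_{ji}\in\{0\}\cup\{s\in\Gamma:|s|\ge\kappa/2\}$ for $i\ne j$, and fields $\theta_{i0}\in\Gamma$;
* local fields $\phi_{ix}\in\Gamma$ for $i\in[d]$ and $x\in T$;
* colors $c_i\in[\chi]$.

Define edge indicators and scores by
$$e_{ij}=\mathbf 1[\theta_{ij}\ne0],\qquad g_{il}(x)=(x_i-\tanh\phi_{ix})\,x_l\quad(l\ne i).$$
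Each is a function of one variable, and $|g_{il}(x)|\le2$. Call a tuple $(i_s,l_s)_{s=1}^{2t}$ *admissible* if no $i_s$ equals any $l_{s'}$ and some index occurs exactly once among $i_1,\dots,i_{2t}$.

For a size $N$, a graph $H$ and a radius $M$, the system $\mathcal A(N,H,M)$ consists of the following constraints, for all indices.

* **(A1)** $\sum_xw_x=N$.
* **(A2)** $\phi_{ix}=\sum_{l\ne i}\theta_{il}x_l$.
* **(A3)** $\sum_{l\ne i}|\theta_{il}|\le\lambda$ and $\sum_{j\ne i}e_{ij}\le\Delta$.
* **(A4)** $\big|\sum_xw_xg_{il}(x)\big|\le\eta N$.
* **(A5)** $\big|\sum_xw_x\prod_{s=1}^{2t}\mathbf 1[c_{i_s}=z]\,g_{i_sl_s}(x)\big|\le\eta N$ for every admissible tuple and every color $z$.
* **(A6)** $\sum_{i<j}\big|e_{ij}-\mathbf 1[ij\in H]\big|\le M$.

We assign degree $4t+1$ to (A5), degree $2$ to (A4), and degree $1$ to the rest. Finding a pseudo-expectation is then a semidefinite program of size $(dn)^{O(t)}$. Appendix A.3 verifies this and handles numerical precision.

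**Definition 8 (Good set).** A subset $I\subseteq T$ is *good for $G$* if some assignment satisfies (A1)–(A5) with $N=|I|$, with $w$ the indicator of $I$, and with $e$ the indicator of $G$.

**Proposition 9 (Sample complexity).** *Let $I\subseteq T$ be an i.i.d. sample from a $(\lambda,\kappa)$-model with graph $G$, where*
$$|I|\ge32(2K)^{4t}\alpha^{-2}\ln\frac{4(d+1)^{4t}}\tau.$$
*With probability at least $1-\tau$, the set $I$ is good for $G$, whatever the other points of $T$ are.*

## 3 Main Algorithms and Performance Guarantees

The algorithm maintains a list of graphs, one of which is within distance $M$ of the truth. In each round, COVER selects a few pseudo-expectations, each confined to a ball around a listed graph. Conditioning them on single samples gives the next list:
$$\mathrm{Round}(\tilde{\mathbb E},x)=\big\{ij:\tilde{\mathbb E}[w_xe_{ij}]>\tfrac12\tilde{\mathbb E}[w_x]\big\}.$$

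**Algorithm 1: List-decodable structure learning**

1. Set $N\leftarrow\lceil\alpha n\rceil$ and $\mathcal L\leftarrow\{\text{empty graph}\}$.
2. For $s=\lceil2\log_2d\rceil,\dots,1,0$:
   1. $\mathcal C\leftarrow\text{COVER}(\mathcal L,2^sm)$.
   2. $\mathcal L\leftarrow\{\mathrm{Round}(\tilde{\mathbb E},x):(H,\tilde{\mathbb E})\in\mathcal C,\ x\in T\}$.
3. Return $\{H:(H,\tilde{\mathbb E})\in\mathcal C\}$ for the last $\mathcal C$.

**Algorithm 2: COVER$(\mathcal L,M)$**

1. Set $v\leftarrow0\in\mathbb R^T$, and let $\mathcal C$ be the empty list.
2. While there are $H\in\mathcal L$ and a pseudo-expectation $\tilde{\mathbb E}$ for $\mathcal A(N,H,M)$ with $\sum_xv_x\tilde{\mathbb E}[w_x]\le N/2$, append $(H,\tilde{\mathbb E})$ to $\mathcal C$ and set $v\leftarrow v+\tilde{\mathbb E}[w]$.
3. Return $\mathcal C$.

### 3.1 Analysis of COVER

Define the *overlap* of $\tilde{\mathbb E}$ with $I$ as $\Omega(I)=\sum_{x\in I}\tilde{\mathbb E}[w_x]$. Each selection must cover mostly new points, so COVER stops quickly. It cannot stop before it has reached the inliers.

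**Lemma 10 (COVER).** *COVER returns at most $2/\alpha$ pairs. Suppose $I$ is good for $G$, $|I|=N$, and some graph in $\mathcal L$ is within distance $M$ of $G$. Then some returned pair has $\Omega(I)\ge\alpha N/4$.*

### 3.2 Identifiability of the Graph

Fix a set $I$ that is good for $G$, and mark its witnessing assignment with stars. Starred quantities are numbers, while unstarred ones are functions of the variables. Let
$$\delta_{ij}=\mathbf 1[e_{ij}\ne e^*_{ij}],\qquad D=\sum_{i<j}\delta_{ij}.$$

A *form at $i$* is an expression $\sum_{l\ne i}a_lg_{il}(x)$ whose coefficients $a_l$ have constant degree and do not depend on $x$. It has *weight* $W$ if there are functions $\bar a_l$ with $\pm a_l\preceq\bar a_l$ and $\sum_l\bar a_l\preceq W$, by proofs of constant degree. A *starred form* uses $g^*_{il}$ in place of $g_{il}$; its coefficients may still depend on the variables. Weights add when forms are added.

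**Lemma 11 (Pointwise certificate).** *For each $i<j$ there are $Y_{ij}$ and $Y_{ij}^*$ such that, in constant degree,*
$$\delta_{ij}\preceq Y_{ij}(x)+Y^*_{ij}(x)\qquad\text{for all }x\in T.$$
*Here $Y_{ij}$ is a form at $i$, and $Y^*_{ij}$ is the sum of a starred form at $i$ and a starred form at $j$. All three have weight $B\delta_{ij}$. Consequently, for each $i$ there are a form $F_i$ and a starred form $F_i^*$ at $i$, both of weight $BW_i$, with*
$$D\preceq\sum_i\big(F_i(x)+F_i^*(x)\big),\qquad0\preceq W_i\preceq2\Delta,\qquad\sum_iW_i\preceq2D.\tag{3.1}$$

Raising (3.1) to the power $2t$ and applying the moment constraints gives the main inequality.

**Lemma 12 (Identifiability).** *Let $\tilde{\mathbb E}$ be a pseudo-expectation for $\mathcal A(N,H,M)$, where $N$ is arbitrary and $M\ge m$. With $R=\mathrm{dist}(H,G)+M$,*
$$\sum_{x\in I}\tilde{\mathbb E}\big[w_xD^{2t}\big]\le\alpha\,\frac{N+|I|}2\,(\zeta R)^{2t}.$$

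### 3.3 Halving the Radius

Lemma 12 has two consequences. A ball far from $G$ captures almost no inliers, and a ball that captures enough inliers yields a better center.

**Lemma 13 (Distant centers).** *In the setting of Lemma 12, if $\mathrm{dist}(H,G)>3M$, then $\Omega(I)\le2\zeta^2\alpha(N+|I|)$.*

**Lemma 14 (Rounding).** *In the setting of Lemma 12, suppose $|I|=N$ and $\Omega(I)\ge\alpha N/4$. Then $\mathrm{dist}(H,G)\le3M$, and $\mathrm{dist}(\mathrm{Round}(\tilde{\mathbb E},x),G)\le M/2$ for some $x\in I$.*

Theorem 1 follows by applying Lemmas 10 and 14 in every round; see Appendix C.

## 4 Conclusion and Future Work

We have shown that a polynomial-time learner with $O(\log d)$ samples can limit an adversarial majority to a number of wrong edges that is independent of $d$. The factor $\alpha^{-3}$ in the sample size is probably not optimal, and our semidefinite programs are large. It would be useful to have a filtering algorithm with the same guarantee, and a counterpart of Theorem 3(2) based on a standard hardness assumption.

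## A Omitted Proofs from Section 2

### A.1 Proof of Fact 7

Closure under sums and products is immediate. For (a), a nonnegative function is the square of its square root, and $4hp=(h+1)^2p+(h-1)^2(-p)$. For (b), use
$$2(FF'-ff')=(F-f)(F'+f')+(F+f)(F'-f')$$
and the same identity with $-f$ in place of $f$. For (c), the right side minus the left side equals
$$tA^{2t-2}(A-Y)^2+(A^2-Y^2)^2\sum_{s=0}^{t-2}(t-1-s)Y^{2s}A^{2t-4-2s}.\qquad\square$$

### A.2 Proof of Proposition 9

Let $N=|I|$ and let $w$ indicate $I$. Obtain $\theta$ by rounding $J$ and $h$ toward zero to multiples of $\gamma$. Since $\gamma\le\kappa/2$, the weights lie in their domain and $e$ indicates $G$. Define $\phi$ by (A2), and let $c$ be a proper coloring of $G$ with $\chi$ colors. Then (A1)–(A3) hold.

Let $\hat g_{il}(x)=\big(x_i-\tanh(h_i+\sum_jJ_{ij}x_j)\big)x_l$ be the exact score. The hyperbolic tangent here equals $\mathbb E_P[x_i\mid x_{-i}]$, so $\mathbb E_P[\hat g_{il}\mid x_{-i}]=0$.

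Constraint (A5) is trivial unless all $i_s$ have color $z$. In that case, let $i_1$, say, be an index that occurs once. Every other $i_s$ is distinct from $i_1$ and not adjacent to it, and no $l_s$ equals $i_1$. Hence $\prod_{s\ge2}\hat g_{i_sl_s}$ does not depend on $x_{i_1}$, and $\prod_s\hat g_{i_sl_s}$ has mean zero.

This product is bounded by $4^t$ in absolute value. By Hoeffding's inequality, its sum over $I$ exceeds $\eta N/2$ in absolute value with probability at most $2\exp\big(-\eta^2N/(8\cdot16^t)\big)$. The same bound holds for the single scores in (A4). There are at most $2(d+1)^{4t}$ sums, so the total failure probability is at most $\tau$.

Rounding changes each score by at most $\chi\gamma$, and each product by at most $2t\cdot2^{2t-1}\chi\gamma=\eta/2$. This gives (A4) and (A5). $\square$

### A.3 Solving the Relaxation

Under the sample size of Theorem 1, there are $(dn)^{O(1)}$ variables, each with a domain of size $n^{O(1)}$. The functions of degree at most $r$ have a basis of size $(dn)^{O(t)}$: the indicators of partial assignments that avoid one distinguished value of each variable.

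There are $(dn)^{O(s)}$ constraints of assigned degree $s$, and hence $(dn)^{O(t)}$ products of total degree at most $r$. Each product requires one matrix, linear in $\tilde{\mathbb E}$, to be positive semidefinite. By Cauchy–Schwarz, the values of $\tilde{\mathbb E}$ on the basis lie in $[-1,1]$. COVER adds one linear inequality.

The ellipsoid method [GLS88] runs in time polynomial in this size and in $\log(1/\varepsilon)$. It either correctly reports infeasibility or returns a functional that violates each condition by at most $\varepsilon$. All proofs below are explicit, with coefficients at most $\exp((dn)^{O(t)})$. Taking $\log(1/\varepsilon)=(dn)^{O(t)}$ therefore makes their conclusions hold up to an exponentially small additive error.

This error is harmless. The list-size bound is a comparison of integers, the other final comparisons have constant-factor slack, and we never divide by an individual $\tilde{\mathbb E}[w_x]$. We omit it from now on.

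## B Analysis of the Main Algorithm

### B.1 Proof of Lemma 10

The vector $\tilde{\mathbb E}[w]$ lies in $[0,1]^T$ and has sum $N$. So each step increases $\|v\|_1$ by $N$, and increases $\|v\|_2^2$ by at most $2\cdot\frac N2+N=2N$. After $L$ steps,
$$(LN)^2/n\le\|v\|_2^2\le2LN.$$
Thus $LN\le2n$ and $L\le2/\alpha$.

Let $H\in\mathcal L$ be within distance $M$ of $G$. The assignment witnessing that $I$ is good satisfies $\mathcal A(N,H,M)$. At termination, evaluation at this assignment is not an eligible choice, so $\sum_{x\in I}v_x>N/2$. Some selected pair therefore has $\Omega(I)>N/(2L)\ge\alpha N/4$. $\square$

### B.2 Proof of Lemma 11

Fix $x$ and $i<j$. Put
$$u_l=\theta_{il}-\theta^*_{il},\qquad\psi=\phi_{ix}-\phi^*_{ix},\qquad\sigma=\mathrm{sign}(u_j),\qquad b=\kappa\rho/8.$$
Write $y_i=x_i-\tanh\phi_{ix}$, and define $y_i^*$ and $y_j^*$ likewise. We claim that
$$4b^2\delta_{ij}\le\delta_{ij}\Big[\frac{(y_i^*-y_i)\psi}{\rho}-2b\sigma y_j^*(\psi-u_jx_j)\Big].\tag{B.1}$$
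Only the case $\delta_{ij}=1$ needs proof. Exactly one of $\theta_{ij},\theta^*_{ij}$ is then zero, so $|u_j|\ge\kappa/2$. We add three estimates.

* Since $\tanh'\ge\rho$ on $[-\lambda,\lambda]$, we have $(y_i^*-y_i)\psi/\rho-\psi^2\ge0$.
* Since $|y_j^*|\le2$, we have $\psi^2-2b\sigma y_j^*\psi\ge-4b^2$.
* Since $x_jy_j^*\ge\rho$, we have $2b\sigma y_j^*u_jx_j\ge b\kappa\rho=8b^2$.

This proves (B.1). The inequality involves only the variables $\theta_{ij}$ and $\phi_{ix}$, so it has a constant-degree proof by Fact 7(a). By (A2) and the same fact, we may substitute $\psi=\sum_{l\ne i}u_lx_l$. This gives $\delta_{ij}\preceq Y_{ij}(x)+Y_{ij}^*(x)$, where
$$Y_{ij}=-\frac{\delta_{ij}}{4b^2\rho}\sum_{l\ne i}u_lg_{il},\qquad Y_{ij}^*=\frac{\delta_{ij}}{4b^2\rho}\sum_{l\ne i}u_lg^*_{il}-\frac{\delta_{ij}\sigma}{2b}\sum_{l\notin\{i,j\}}u_lg^*_{jl}.$$

Each coefficient depends on at most two variables, so we can take its absolute value as $\bar a_l$. By (A3), $\sum_l|u_l|\preceq2\lambda$. Also $\frac1{2b}\le\frac1{4b^2\rho}$ and $\frac{2\lambda}{4b^2\rho}=B$. All three forms therefore have weight $B\delta_{ij}$.

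Now sum over $i<j$, collect the forms at each vertex, and put $W_i=\sum_{j\ne i}\delta_{ij}$. Then $\sum_iW_i=2D$, and $0\preceq W_i\preceq\sum_{j\neq i}(e_{ij}+e^*_{ij})\preceq2\Delta$. This is (3.1). $\square$

### B.3 Proof of Lemma 12

By (A6) and the triangle inequality on each pair, $0\preceq D\preceq R$.

**Step 1: decoupling.** We use the standard device of a random bipartition. Write $F_i=\sum_la_{il}g_{il}$. For $U\subseteq\{0,\dots,d\}$ and $z\in[\chi]$, let
$$Z(x)=\sum_{i\in U\setminus\{0\}}\ \sum_{l\notin U}\mathbf 1[c_i=z]\,a_{il}\,g_{il}(x).$$
Define $Z^*(x)$ in the same way from the forms $F_i^*$ and the coloring $c^*$. For uniformly random $U$ and $z$, each term is retained with probability $1/(4\chi)$. Hence (3.1) reads
$$D\preceq\mathbb E_{U,z}\,\tfrac12\big(8\chi Z(x)+8\chi Z^*(x)\big).$$
Multiply by $2tD^{2t-1}\succeq0$, apply Fact 7(c) with $A=D$, and subtract $(2t-1)D^{2t}$ from both sides. We obtain
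$$D^{2t}\preceq\tfrac12(8\chi)^{2t}\,\mathbb E_{U,z}\big[Z(x)^{2t}+Z^*(x)^{2t}\big].$$
Next multiply by $w_x$ and sum over $x\in I$. Even powers are squares and $0\preceq w_x\preceq1$, so
$$\sum_{x\in I}w_xD^{2t}\preceq\tfrac12(8\chi)^{2t}\,\mathbb E_{U,z}\Big[\sum_{x\in T}w_xZ(x)^{2t}+\sum_{x\in I}Z^*(x)^{2t}\Big].\tag{B.2}$$

**Step 2: moments.** Fix $U$ and $z$, and expand
$$\sum_{x\in T}w_xZ(x)^{2t}=\sum_{\mathbf i,\mathbf l}\mu_{\mathbf i,\mathbf l}\prod_{s=1}^{2t}a_{i_sl_s},\qquad\mu_{\mathbf i,\mathbf l}=\sum_{x\in T}w_x\prod_{s=1}^{2t}\mathbf 1[c_{i_s}=z]\,g_{i_sl_s}(x).$$
Here every $i_s$ is in $U$ and every $l_s$ is outside $U$. If some index occurs exactly once in $\mathbf i$, the tuple is admissible, and $\pm\mu_{\mathbf i,\mathbf l}\preceq\eta N$ by (A5). Let $\mathcal S$ be the set of $\mathbf i\in[d]^{2t}$ in which no index occurs exactly once. For these, (A1) and $|g_{il}|\le2$ give $\pm\mu_{\mathbf i,\mathbf l}\preceq4^tN$. Apply Fact 7(b), and sum over $\mathbf l$ using the weights $BW_i$:
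$$\sum_{x\in T}w_xZ(x)^{2t}\preceq NB^{2t}\Big[\eta\Big(\sum_iW_i\Big)^{2t}+4^t\sum_{\mathbf i\in\mathcal S}\prod_sW_{i_s}\Big].$$

For the first term we use $\sum_iW_i\preceq2R$. For the second, group the tuples by their pattern of equal indices. This pattern is a partition of $[2t]$ into $p\le t$ blocks. A block of size $s$ contributes at most $\sum_iW_i^s\preceq2R(2\Delta)^{s-1}$, so a partition contributes at most $(2R)^p(2\Delta)^{2t-p}$. There are at most $p^{2t}/p!\le e^tt^{2t-p}$ partitions into $p$ blocks. Since $R\ge m\ge2t\Delta$,
$$\sum_{\mathbf i\in\mathcal S}\prod_sW_{i_s}\preceq e^t(2R)^{2t}\sum_{p=1}^t\Big(\frac{t\Delta}R\Big)^{2t-p}\le2e^t(2R)^{2t}\Big(\frac{t\Delta}R\Big)^t.$$
We have $2(4e)^t\le22^t$. The choice of $m$ also gives $(22t\Delta/R)^t\le\alpha/(2K^{2t})=\eta$. Therefore
$$\sum_{x\in T}w_xZ(x)^{2t}\preceq2\eta N(2BR)^{2t}=\alpha N\Big(\frac{2BR}K\Big)^{2t}.\tag{B.3}$$

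The starred assignment satisfies (A1) and (A5) with size $|I|$. The same calculation thus bounds $\sum_{x\in I}Z^*(x)^{2t}$ by the right side of (B.3), with $|I|$ in place of $N$. Insert both bounds into (B.2), use $16\chi B/K=\zeta$, and apply $\tilde{\mathbb E}$. $\square$

### B.4 Proofs of Lemmas 13 and 14

*Proof of Lemma 13.* By (A6) and the triangle inequality on each pair, $D\succeq\mathrm{dist}(H,G)-M\ge R/2$. Lemma 12 gives
$$\Omega(I)(R/2)^{2t}\le\tfrac\alpha2(N+|I|)(\zeta R)^{2t}.$$
The claim follows from $(2\zeta)^{2t}\le4\zeta^2$. $\square$

*Proof of Lemma 14.* Since $4\zeta^2<1/4$, Lemma 13 implies $\mathrm{dist}(H,G)\le3M$. Thus $R\le4M$. Put $A=8\zeta M$. By Lemma 12 and $\alpha N\le4\Omega(I)$,
$$\sum_{x\in I}\tilde{\mathbb E}[w_xD^{2t}]\le\alpha N(4\zeta M)^{2t}\le A^{2t}\,\Omega(I).$$
Multiplying Fact 7(c), with $Y=D$, by $w_x$ and summing over $I$ now gives $\sum_{x\in I}\tilde{\mathbb E}[w_xD]\le A\,\Omega(I)$.

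Let $H_x=\mathrm{Round}(\tilde{\mathbb E},x)$. Every pair on which $H_x$ and $G$ differ has $\tilde{\mathbb E}[w_x\delta_{ij}]\ge\frac12\tilde{\mathbb E}[w_x]$, and every other pair has $\tilde{\mathbb E}[w_x\delta_{ij}]\ge0$. Hence
$$\sum_{x\in I}\tilde{\mathbb E}[w_x]\,\mathrm{dist}(H_x,G)\le2A\,\Omega(I).$$
Some $x\in I$ therefore has $\mathrm{dist}(H_x,G)\le16\zeta M\le M/2$. $\square$

## C Proofs of Theorems 1 and 5

*Proof of Theorem 1.* By Proposition 9, the set of $N$ inliers is good for $G$ with probability at least $1-\tau$. Assume this holds.

We show by induction that, at the start of the round with radius $M=2^sm$, the list $\mathcal L$ contains a graph within distance $M$ of $G$. This is true in the first round, where $M\ge d^2$. Given the claim for one round, Lemma 10 supplies a pair $(H,\tilde{\mathbb E})\in\mathcal C$ with overlap at least $\alpha N/4$. By Lemma 14, the next list contains a graph within distance $M/2$.

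In the last round, the same two lemmas show that a returned graph is within distance $3m\le\Lambda t\alpha^{-1/t}$ of $G$. At most $2/\alpha$ graphs are returned. There are $O(\log d)$ rounds and $|\mathcal L|\le2n/\alpha$ throughout, so the algorithm solves $O(n\alpha^{-2}\log d)$ programs. Each takes time $(dn)^{O(t)}$. $\square$

*Proof of Theorem 5.* Run Algorithm 1. For each returned $H$, find the largest $N\in[\alpha n,n]$ for which $\mathcal A(N,H,3m)$ has a pseudo-expectation $\tilde{\mathbb E}$, and output the graph $\{ij:\tilde{\mathbb E}[e_{ij}]>\frac12\}$. Remove duplicates.

Let $I_1,\dots,I_k$ be the clean samples, and note that $k\le1/\alpha$. By Proposition 9 and a union bound, with probability at least $1-\tau$, both $I_a$ and its first $\lceil\alpha n\rceil$ points are good for $G_a$, for every $a$. The preceding proof then shows that each $G_a$ is within distance $3m$ of a returned graph.

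Consider any pseudo-expectation for $\mathcal A(N,H,M)$ with $N\ge\alpha n$ and $M\ge m$. By Lemma 13, the total mass $\sum\tilde{\mathbb E}[w_x]$ on the arbitrary points and on the samples $I_a$ with $\mathrm{dist}(H,G_a)>3M$ is at most
$$\zeta\alpha n+2\zeta^2\alpha(kN+n)\le2\zeta N<N.\tag{C.1}$$
Apply this to the last call of COVER, where $M=m$. It shows that every returned $H$ is within distance $3m$ of some $G_a$.

Fix such $H$ and $a$, and write $I=I_a$. The final program is feasible with size $|I|$, so the chosen $N$ is at least $|I|$. The graphs have pairwise distance greater than $12m$, so all the others are farther than $9m$ from $H$. Put
$$V=\sum_{x\notin I}w_x,\qquad V'=\sum_{x\in I}(1-w_x).$$
By (C.1) with $M=3m$, we have $\tilde{\mathbb E}V\le2\zeta N$. Also $\tilde{\mathbb E}V'=|I|-N+\tilde{\mathbb E}V\le2\zeta N$.

Now fix $i<j$ and use Lemma 11. The weights of the forms and the bound on scores give $\pm Y_{ij}(x)\preceq2B$ and $\pm Y^*_{ij}(x)\preceq4B$. Constraint (A4) gives $\sum_{x\in T}w_xY_{ij}(x)\preceq B\eta N$ and $\sum_{x\in I}Y^*_{ij}(x)\preceq2B\eta N$. Consequently
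$$N\delta_{ij}\preceq V+\sum_{x\in I}w_x\big(Y_{ij}(x)+Y^*_{ij}(x)\big)\preceq V+3B\eta N+2BV+4BV'.$$
Since $\eta\le\zeta$, we obtain $\tilde{\mathbb E}\delta_{ij}\le17B\zeta<\frac12$. Every pair is rounded correctly, so the output for $H$ is $G_a$. $\square$

## D Proof of Theorem 3

Choose $2m_0$ distinct vertices $a_1,b_1,\dots,a_{m_0},b_{m_0}$ uniformly at random, and let $G$ be the matching $\{a_sb_s\}$. For $\xi\in\{\pm1\}^{m_0}$, the model with weights $\kappa\xi_s$ and no fields is
$$P_\xi(x)=2^{-d}\prod_{s=1}^{m_0}\big(1+\xi_s\tanh(\kappa)\,x_{a_s}x_{b_s}\big).$$

A graph at distance less than $m_0$ from $G$ has fewer than $2m_0$ edges and shares an edge with $G$. For a fixed graph, this has probability at most $2m_0^2/\binom d2\le8m_0^2/d^2$. Hence a list of the permitted size that is independent of $G$ succeeds with probability at most $1/6$.

**Part 1.** Let $P=P_{(1,\dots,1)}$. Then $2^dP(x)\le e^{\kappa m_0}\le1/(2\alpha)$, so the uniform distribution equals $2\alpha P+(1-2\alpha)Q$ for some distribution $Q$.

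The adversary labels each of the $n$ positions independently, by $P$ with probability $2\alpha$ and by $Q$ otherwise. It puts the inliers in the first $\lceil\alpha n\rceil$ positions labeled $P$, and fills the remaining positions by sampling according to their labels. By a Chernoff bound, there are too few positions labeled $P$ with probability at most $e^{-\alpha n/4}\le e^{-2}$. The input is thus within total variation distance $e^{-2}$ of $n$ uniform points, whatever $G$ is. The average success probability is at most $1/6+e^{-2}<2/3$.

**Part 2.** A statistical query is a function $f:\{\pm1\}^d\to[-1,1]$, and the oracle may return any value within $\nu$ of its mean [Kea98]. As in [DKS17, CM19], we hide a moment-matching instance at a random location.

We use the following result of [ABI86]. If $m_0+1$ is a power of two and $2t+1\le m_0$, there is a multiset $\Xi\subset\{\pm1\}^{m_0}$ of size $2(m_0+1)^t$ such that any $2t+1$ coordinates of a uniform element are independent and unbiased. Here $|\Xi|\le1/\alpha$. So the uniform mixture $\bar P$ of the models $P_\xi$, $\xi\in\Xi$, has the form $\alpha P+(1-\alpha)Q$, where $P$ has graph $G$.

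For $S\subseteq[m_0]$, let $V_S=\bigcup_{s\in S}\{a_s,b_s\}$. Expand the product defining $P_\xi$ and average over $\xi$. The terms with $1\le|S|\le2t+1$ vanish, so
$$\big|\mathbb E_{\bar P}f-\mathbb E_{\mathrm{unif}}f\big|\le\sum_{|S|\ge2t+2}|\hat f(V_S)|,$$
where $\hat f$ denotes the Fourier coefficients. The set $V_S$ is uniform among sets of size $2|S|$, so Parseval's identity gives $\mathbb E\hat f(V_S)^2\le\binom d{2|S|}^{-1}$. By Minkowski's inequality, the $L^2$ norm of the right side over the random matching is at most
$$\sum_{s=2t+2}^{m_0}\binom{m_0}s\binom d{2s}^{-1/2}\le\sum_{s\ge2t+2}\Big(\frac{2em_0}d\Big)^s\le2\Big(\frac{6m_0}d\Big)^{2t+2}.$$
Thus $\mathbb E_{\mathrm{unif}}f$ is an illegal answer with probability at most $4\nu^{-2}(6m_0/d)^{4t+4}$.

Let the oracle give this answer whenever it is legal. Fix the algorithm's randomness, and consider the run in which every query is answered this way. Its queries and its list are independent of $G$. An algorithm making at most $L$ queries therefore succeeds with probability at most $\frac16+4L\nu^{-2}(6m_0/d)^{4t+4}$. Requiring this to be at least $2/3$ gives the bound. $\square$

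## E Proof of Theorem 6

We change the model variables and the scores, and then re-establish Proposition 9 and Lemma 12. Put
$$B_0=(4/\kappa)(2/p_0)^{2\Delta},\qquad B=(2\Delta+1)4^\Delta B_0,$$
and define $\chi,\zeta,K,\eta,\gamma,m$ from $\Delta$ and $B$ as in Section 2.

**The system.** Replace $\theta$ and $\phi$ by one variable $(S_i,\pi_i)$ for each vertex. It consists of a set $S_i\subseteq[d]\setminus\{i\}$ of size at most $\Delta$ and a table of values $\pi_i(a\mid x_{S_i})\in\gamma\mathbb Z\cap[p_0/2,1]$. The domain contains only tables in which, for each $j\in S_i$, changing $x_j$ alone can change some entry by at least $\kappa/2$.

For $i<j$, let $e_{ij}=\mathbf 1[j\in S_i]$. Replace (A2)–(A4) by the constraints $\mathbf 1[j\in S_i]=\mathbf 1[i\in S_j]$. The scores at $i$ are now indexed by triples $l=(a,A,y)$, where $a$ is a symbol, $i\notin A$, $|A|\le2\Delta$, and $y$ is a configuration on $A$:
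$$g_{il}(x)=\big(\mathbf 1[x_i=a]-\pi_i(a\mid x_{S_i})\big)\,\mathbf 1[x_A=y].$$
A tuple is admissible if no $i_s$ lies in any of its sets $A$ and some $i_s$ occurs exactly once. The program has size $(dn)^{O_{q,\Delta}(t)}$.

**Good sets.** Use the true neighborhoods, the true conditional probabilities rounded down to the grid, and a proper coloring. These tables lie in the domain because $\gamma\le\min(p_0/2,\kappa/4)$. An exact score at $i$ has mean zero given $x_{-i}$, and depends only on the coordinates in $\{i\}\cup S_i\cup A$. The argument of Appendix A.2 therefore applies, with a union bound over $(dq)^{O(t\Delta)}$ tuples.

**The pointwise certificate.** Fix $i<j$ and a value of $(S_i,\pi_i)$ with $\delta_{ij}=1$. Let $A=S_i\cup S_i^*$. One of $\pi_i,\pi_i^*$ ignores $x_j$, while the other can change by $\kappa/2$ when $x_j$ changes. So they differ by at least $\kappa/4$ at some symbol $a$ and some configuration $y$ on $A$. With $l=(a,A,y)$ and a suitable sign $\sigma$,
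$$\mathbf 1[x_A=y]\le\frac{4\sigma}\kappa\big(g^*_{il}(x)-g_{il}(x)\big).$$
Write $A=\{j_1,\dots,j_{|A|}\}$, $A_s=A\setminus\{j_1,\dots,j_s\}$ and $l_s=(y_{j_s},A_s,y_{A_s})$. Since $\pi^*_{j_s}\ge p_0/2$,
$$\mathbf 1[x_{A_{s-1}}=y_{A_{s-1}}]\ge g^*_{j_sl_s}(x)+\tfrac{p_0}2\,\mathbf 1[x_{A_s}=y_{A_s}].$$
Iterating this and combining the two inequalities gives
$$1\le\Big(\frac2{p_0}\Big)^{|A|}\Big[\frac{4\sigma}\kappa\big(g^*_{il}(x)-g_{il}(x)\big)-\sum_{s=1}^{|A|}\Big(\frac{p_0}2\Big)^{s-1}g^*_{j_sl_s}(x)\Big].$$

Set all coefficients to zero when $\delta_{ij}=0$. Every choice above is a function of the single variable $(S_i,\pi_i)$ and does not depend on $x$. By Fact 7(a), $\delta_{ij}$ is thus bounded, in constant degree, by a sum of forms and starred forms. Those at vertex $p$ have weight $B_0\delta_{ij}\mathbf 1[p\in\{i\}\cup S_i\cup S_i^*]$. Define
$$W_p=\frac1{2\Delta+1}\sum_{i<j}\delta_{ij}\,\mathbf 1\big[p\in\{i\}\cup S_i\cup S_i^*\big].$$
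Then $\sum_pW_p\preceq D$. We also have $\sum_{j>i}\delta_{ij}\le2\Delta$, and the symmetry constraints give $\sum_i\mathbf 1[p\in\{i\}\cup S_i\cup S_i^*]\preceq2\Delta+1$. Hence $0\preceq W_p\preceq2\Delta$, and (3.1) holds with weights $4^{-\Delta}BW_p$.

**Identifiability.** In Step 1 of Appendix B.3, retain the term indexed by $i$ and $(a,A,y)$ when $i\in U$, $A\cap U=\emptyset$ and $c_i=z$, and multiply its coefficient by $2^{|A|-1}$. Its expected multiplier is again $1/(4\chi)$, and the rescaled forms have weight $BW_p$. Step 2 uses only these weights, (A1), (A5), (A6) and $|g_{il}|\le2$, so Lemma 12 holds.

Lemmas 10, 13 and 14 and the proof of Theorem 1 use no further property of the model. $\square$
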